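\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\optim}{\texttt{samp\_optim}}
\newcommand{\sapprox}{\texttt{samp\_approx}}
\DeclareMathOperator{\parab}{par}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf Convergence of adaptive max-plus approximation:
a short proof without global error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the algorithm of Allamigeon, Gaubert, Magron and Werner for
minimizing a transcendental function over a box. It replaces the
transcendental nodes of a syntax tree by maxima or minima of tangent
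parabolas, minimizes the resulting underestimator, and adds new parabolas
at the minimizer. Its convergence theorem states that the iterates
accumulate only at global minimizers. We prove this by one induction on
the tree, using only elementary limits of real sequences. The proof needs
no Lipschitz constant, equicontinuity or uniform convergence. It also
covers non-Lipschitz leaves, for which the error estimate behind the
original argument can fail.
\end{abstract}

\section{INTRODUCTION}
\label{sect:intro}

\subsubsection*{Minimization of transcendental functions}
Let $K\subset\R^n$ be a compact box, and let $f$ be built from
semialgebraic functions, arithmetic operations and univariate functions
such as $\arctan$, $\exp$ or $\log$. The problem is to compute
\begin{equation}
\label{eq:f}
f^*:=\min_{x\in K} f(x) \enspace,
\end{equation}
or at least a lower bound good enough to certify that $f\geq 0$ on $K$.

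The algorithm \optim{} of Allamigeon, Gaubert, Magron and
Werner~\cite{AGMW} does so by combining max-plus
approximation~\cite{FM} with semidefinite (SDP) relaxations~\cite{Las}.
The function $f$ is given by a syntax tree $t$. At iteration $i$, the
algorithm builds a semialgebraic underestimator $t_i^-$ from a finite set
of control points. It then adds a minimizer $x^i$ of $t_i^-$ to this set.
The main theorem~\cite[Theorem~3.3]{AGMW} asserts that the accumulation
points of $(x^i)$ solve Problem~\eqref{eq:f}.

\subsubsection*{Motivations}
The proof indicated in~\cite{AGMW} has two ingredients: the convergence
of Lasserre's hierarchy, and the estimate
\begin{equation}
\label{eq:old}
t(x)-t_i^-(x)\leq C\dist\bigl(x,\{x^1,\dots,x^i\}\bigr)^2
\end{equation}
for all $i\geq1$ and $x\in K$, stated there without proof as Lemma~3.4.
Such an estimate calls for Lipschitz and error constants to be carried
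through the tree, uniformly in $i$ and $x$. Since the leaves may contain
square roots, it does not hold for every admissible tree.

The later article~\cite[Section~4.4]{MAGW} reaches a similar conclusion
for a net of approximations of increasing precision, by way of uniform
approximation of $f$. Along an adaptive run, however, $t_i^-$ need not
converge to $t$, even pointwise. Our running example exhibits both
difficulties.

\begin{example}
\label{ex:run}
Let $K:=[0,1]$ and $f(x):=\exp(\sqrt{x})$. The tree consists of the node
$\exp$ and the leaf $\sqrt{x}$.
\end{example}

The closest classical results are the convergence theorems for the
cutting plane method~\cite{CG,Kel} and its nonconvex versions, which use
cones~\cite{Piy,Shu}, paraboloids~\cite{BC} or general tangent
minorants~\cite{Nor,Rub}. There, the underestimator is the maximum of a
growing family of cuts of the whole objective, and these cuts are
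uniformly Lipschitz or equicontinuous. In \optim{} the cuts sit inside
the tree, where they are composed, multiplied and divided. To follow the
classical route, one would first have to show that the estimators of all
subtrees are exact at the control points, uniformly bounded and
equicontinuous, with denominators uniformly away from zero.

\subsubsection*{Contribution}
We give a proof that needs none of these preparations. Along a convergent
subsequence of iterates, each term is a control point for the next one.
Thus, at every node, the point where the parabolas are evaluated and one
of their contact points have the same limit, and the error vanishes
there. One only follows two sequences of numbers per node, and no
external result is invoked.

Comparing an iterate with an earlier nearby iterate is the classical
cutting plane device~\cite{CG,Kel}. Induction on expressions is standard
in interval analysis and factorable programming~\cite{Moo,McC}, and
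underlies~\cite{AGMW,MAGW}. The simplification proposed here is to
extract the subsequence \emph{before} doing the induction.

Section~\ref{sect:pre} describes the algorithm, and
Section~\ref{sect:conv} contains the proof. Section~\ref{sect:ex}, which
the proof does not use, discusses Estimate~\eqref{eq:old} and the choice
of the curvatures.

\section{NOTATION AND PRELIMINARY RESULTS}
\label{sect:pre}

\subsection{Syntax Trees}
We work in the setting of~\cite[Section~III]{AGMW}, and identify each
tree with the function it represents. A leaf is obtained from polynomials
by arithmetic operations, roots, $|\cdot|$, $\sup$ and $\inf$. Any other
subtree has one of two forms:
\begin{itemize}
\item $b\star c$, with $\star\in\{+,-,\times,/\}$;
\item $r(c)$, with $r$ monotonic and of class $\mathcal{C}^2$ on an
interval, called its domain.
\end{itemize}
All expressions are well defined on $K$; in particular no denominator
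vanishes. Hence every subtree is continuous on $K$.

\subsection{Max-plus Estimators}
\label{sect:est}
Given a nonempty finite set $s\subset K$ of control points, the procedure
\sapprox{} attaches to each subtree $u$ two functions such that
\begin{equation}
\label{eq:valid}
u^-\leq u\leq u^+ \quad\text{on } K \enspace.
\end{equation}

\emph{Leaves.} One sets $u^-=u^+:=u$.

\emph{Binary nodes.} For $u=b\star c$, interval arithmetic is applied at
each point: $u^-(x)$ and $u^+(x)$ are the least and the greatest of the
four numbers $b^\pm(x)\star c^\pm(x)$. For a division, this requires
$0\notin[c^-(x),c^+(x)]$. Then~\eqref{eq:valid} holds. No other sign
condition will be needed.

\emph{Transcendental nodes.} For $u=r(c)$, one computes a compact
interval $I$ containing the values of $c^-$ and $c^+$, which is required
to lie in the domain of $r$. For each $a\in c(s)$ one takes two parabolas
\[
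\parab_a^\pm(z):=r(a)+r'(a)(z-a)\pm\tfrac12\gamma_a^\pm(z-a)^2
\]
with $\parab_a^-\leq r\leq\parab_a^+$ on $I$, and sets
\[
r^-:=\max_{a\in c(s)}\parab_a^- \enspace,\qquad
r^+:=\min_{a\in c(s)}\parab_a^+ \enspace.
\]
If $r$ is nondecreasing, then $u^\pm:=r^\pm(c^\pm)$,
and~\eqref{eq:valid} follows from
\[
r^-(c^-)\leq r(c^-)\leq r(c)\leq r(c^+)\leq r^+(c^+) \enspace.
\]
If $r$ is nonincreasing, $c^-$ and $c^+$ are exchanged.

In~\cite[Section~III-A]{AGMW}, the curvature is a semiconvexity constant
of $r$, such as $\sup_I(-r'')$ for the lower parabolas, and it is varied
only to tighten them. Accordingly, we let the curvatures depend freely on
the node, on $a$ and on the iteration, below a common bound:
\begin{equation}
\label{eq:gamma}
\gamma_a^\pm\leq\Gamma \enspace.
\end{equation}
That $\Gamma$ does not depend on the iteration is left implicit
in~\cite{AGMW}. Section~\ref{sect:curv} shows that the theorem is false
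if this convention is dropped.

Since $\parab_a^-\leq r^-\leq r^+\leq\parab_a^+$ on $I$, we have
\begin{equation}
\label{eq:squeeze}
|r^\pm(z)-r(a)-r'(a)(z-a)|\leq\tfrac12\Gamma(z-a)^2
\end{equation}
for all $a\in c(s)$ and $z\in I$.

\subsection{The Adaptive Algorithm}
The algorithm \optim{} starts from a point $x^0\in K$. At iteration
$i\geq1$, it calls \sapprox{} with the control points
\[
s_i:=\{x^0,\dots,x^{i-1}\} \enspace.
\]
We write $u_i^\pm$ and $r_i^\pm$ for the resulting functions. An SDP
relaxation then provides a lower bound $m_i\leq\min_K t_i^-$ and a
candidate minimizer $x^i\in K$ of $t_i^-$. We consider an infinite run.

\begin{example}
\label{ex:run2}
In Example~\ref{ex:run}, take $I=[0,1]$ and
$\gamma_a^-=\sup_I(-\exp)=-1$. The derivative of $\parab_a^-$ is
$e^a-a+z$, which is positive on $I$. So $t_i^-$ is strictly increasing,
and exact minimization gives $x^i=0$ for all $i\geq1$, whatever $x^0$ is.
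\end{example}

\section{CONVERGENCE OF THE ADAPTIVE ALGORITHM}
\label{sect:conv}

\begin{theorem}[Theorem 3.3 of~\cite{AGMW}]
\label{th:main}
Suppose that $x^i$ minimizes $t_i^-$ over $K$ for every $i\geq1$. If
$x^*$ is an accumulation point of $(x^i)$, then $t(x^*)=f^*$.
\end{theorem}

The induction on the tree is carried out in the next lemma.

\begin{lemma}
\label{lem:limit}
Let $i\to\infty$ along an infinite set of iterations. Suppose that
$x^i\to x^*$, and that $y^i\to x^*$ for some control points
$y^i\in s_i$. Then, for every subtree $u$, both $u_i^-(x^i)$ and
$u_i^+(x^i)$ tend to $u(x^*)$.
\end{lemma}

\begin{proof}
We argue by induction on $u$. If $u$ is a leaf, then
$u_i^\pm(x^i)=u(x^i)\to u(x^*)$ by continuity.

If $u=b\star c$, the four numbers $b_i^\pm(x^i)\star c_i^\pm(x^i)$ all
tend to $b(x^*)\star c(x^*)=u(x^*)$; recall that $c(x^*)\neq0$ in a
division. So do the least and the greatest of them.

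If $u=r(c)$, fix a sign. Then $u_i^\pm(x^i)=r_i^\pm(z_i)$, where $z_i$
is $c_i^-(x^i)$ or $c_i^+(x^i)$. Put $a_i:=c(y^i)\in c(s_i)$. We have
$z_i\to c(x^*)$ by induction, and $a_i\to c(x^*)$ by continuity. Thus
$z_i-a_i\to0$ while $r'(a_i)$ converges, and~\eqref{eq:squeeze} gives
\[
\lim r_i^\pm(z_i)=\lim r(a_i)=u(x^*) \enspace.
\]
This completes the induction.
\end{proof}

\emph{Proof of Theorem~\ref{th:main}:}
Let $i$ run along a subsequence such that $x^i\to x^*$. From its second
term on, let $y^i$ be the term preceding $x^i$ in this subsequence. Then
$y^i\in s_i$ and $y^i\to x^*$. By minimality and~\eqref{eq:valid}, we
have $t_i^-(x^i)=\min_K t_i^-\leq f^*$. Lemma~\ref{lem:limit} now yields
\begin{equation}
\label{eq:end}
f^*\leq t(x^*)=\lim t_i^-(x^i)\leq f^* \enspace,
\end{equation}
which proves the theorem. \hfill$\blacksquare$

\medskip
The same argument allows inexact relaxations, and gives the convergence
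of the certified bounds.

\begin{corollary}
\label{cor:inexact}
Instead of exact minimization, suppose that $t_i^-(x^i)-m_i\to0$. Then
the conclusion of Theorem~\ref{th:main} holds, and $m_i\to f^*$. In
particular, if $f^*>0$, the inequality $f\geq0$ is certified after
finitely many iterations.
\end{corollary}

\begin{proof}
Since $m_i\leq f^*$, the relations~\eqref{eq:end} still hold along every
convergent subsequence of $(x^i)$, and $m_i\to f^*$ along it. As $K$ is
compact, every subsequence of $(x^i)$ contains a convergent one. Hence
the whole sequence $(m_i)$ tends to $f^*$.
\end{proof}

\section{EXAMPLES AND SCOPE OF THE RESULT}
\label{sect:ex}

\subsection{Global Error Estimates}
Neither~\eqref{eq:old} nor the convergence of $t_i^-$ to $t$ holds in the
generality of Theorem~\ref{th:main}.

\begin{example}
We continue Example~\ref{ex:run2}, in which
$\{x^1,\dots,x^i\}=\{0\}$. Fix $i$. On some interval $[0,\eta]$ with
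$\eta>0$, the function $r_i^-$ agrees with a single quadratic polynomial
$p$. With $x=z^2$, Estimate~\eqref{eq:old} would give
\[
0\leq e^z-p(z)\leq Cz^4 \qquad (0\leq z\leq\eta) \enspace.
\]
This is impossible, since the Taylor expansion of $e^z-p(z)$ contains the
term $z^3/6$. In particular $t_i^-\neq t$. As $s_i=\{x^0,0\}$ for all
$i\geq2$, the sequence $(t_i^-)$ is stationary, so it does not converge
to $t$.
\end{example}

A similar loss of quadratic order at square roots is noted in~\cite{ZVHC}
for another family of relaxations.

\subsection{The Bound on the Curvatures}
\label{sect:curv}
The rule of~\cite{AGMW} gives $\gamma_a^\pm\leq\sup_I|r''|$.
So~\eqref{eq:gamma} is automatic at every node where $r''$ is bounded.
This includes $\arctan$, and hence all the experiments of~\cite{AGMW}. It
is also automatic at every node whose intervals $I$ stay in a compact
subset of the domain of $r$, for instance when they are stored and never
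enlarged.

For an arbitrary tree, one can enforce~\eqref{eq:gamma} by keeping the
intervals of the first iteration and projecting $c^\pm$ onto $I$ before
applying $r^\pm$. The projection is nondecreasing, continuous, and fixes
the values of $c$. Therefore~\eqref{eq:valid} and the proof of
Lemma~\ref{lem:limit} are unaffected.

On the other hand, validity of the parabolas alone does not imply
convergence.

\begin{example}
Let $K:=[1,2]$ and $t(x):=\log x$. At iteration $i$, use the valid but
deteriorating enclosure $I=[1/i,2]$ and the curvature
$\gamma_a^-=\sup_I(-\log'')=i^2$. For $a,x\in K$, we have
$|\log a+(x-a)/a|\leq2$, so that
\[
\bigl|t_i^-(x)+\tfrac12 i^2\dist(x,s_i)^2\bigr|\leq2 \enspace.
\]
If $x^i$ minimizes $t_i^-$, it follows that
\[
\dist(x,s_i)^2\leq\dist(x^i,s_i)^2+8/i^2 \qquad (x\in K) \enspace.
\]
The right-hand side tends to zero, for otherwise $K$ would contain
infinitely many iterates at mutual distances bounded away from zero. Thus
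the iterates are dense in $K$. Every point of $K$ is an accumulation
point, although $1$ is the only minimizer.
\end{example}

\section{CONCLUSION}
The convergence of \optim{} follows from the continuity of the nodes of
the tree and from Inequality~\eqref{eq:squeeze}, applied at one control
point per iteration. The proof uses only that $K$ is compact, that the
leaves are continuous, and that the univariate functions are monotonic,
of class $\mathcal{C}^1$, and enclosed by tangent parabolas of bounded
curvature. Like the theorem itself, it is qualitative: it provides
neither a rate nor a bound on the required SDP relaxation orders.

\end{document}
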